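# A SHORT PROOF OF THE LIMIT THEOREM FOR NONPARAMETRIC INTERMEDIATE ORDER REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Ichimura, Otsu and Altonji (2019), in corrected form. The theorem concerns the local polynomial estimator of a conditional quantile whose level $\alpha_n$ tends to zero, for a response with a finite lower endpoint. Under their assumptions we prove consistency in probability and asymptotic normality. Their two almost sure assertions are false as printed, and we prove each under one added condition. Strong consistency holds if the bandwidth satisfies $n\delta_n^d/\log\log n\to\infty$. The iterated logarithm rate holds if the kernel has bounded variation along rays, or if its dilations form a VC subgraph class. Counterexamples show that neither added condition can simply be dropped.

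## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) are harder to analyze in the tails, where few observations lie on one side of the fitted surface. Ichimura, Otsu and Altonji (2019), hereafter IOA, study the local polynomial estimator of Chaudhuri (1991) when the level $\alpha_n$ and the bandwidth $\delta_n$ satisfy $\alpha_n\to0$ and $n\delta_n^d\alpha_n\to\infty$. Their Theorem 1 asserts strong consistency, an almost sure rate with a $\log\log n$ factor, and asymptotic normality, for a response with a finite lower endpoint. This paper gives a simpler proof of that theorem. We do not treat their results on the global estimator or on unbounded support.

IOA expand the objective function three times, once for each assertion. For the rate they need a quadratic approximation that is uniform over a growing set, together with the law of the iterated logarithm of Arcones (1997) for triangular arrays of empirical processes. We do not expand the objective function at all. One subgradient inequality shows that, if the estimator is far from its target, few observations can lie between two nearby polynomials. Counting the observations in a single box contradicts this. The counts are controlled by Lévy's inequality and a union bound. For kernels of bounded variation along rays, which include the uniform and Epanechnikov kernels, no chaining or entropy calculation is needed.

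The theorem cannot be proved exactly as printed. Strong consistency can fail if one assumes only $n\delta_n^d\to\infty$, and the almost sure rate can fail for a kernel that is merely continuous. We give a counterexample to each assertion. We then prove the first when $n\delta_n^d/\log\log n\to\infty$, which IOA's rate assumption already implies. We prove the second under a mild kernel condition, of a kind that their proof uses without assuming it. Asymptotic normality needs no added condition. We also correct two misprints, a missing factorial and a centering.

Several earlier papers are close to this one. Chernozhukov (2005) treats intermediate order quantiles in the linear model, and Daouia, Gardes and Girard (2013) treat the local constant estimator. For levels bounded away from zero and one, Hong (2003) and Guerre and Sabbah (2012) give Bahadur representations of local polynomial estimators.

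The devices we combine are known. Localizing an estimator through a monotone score goes back to Jurečková (1977). Our argument for normality is a subgradient form of the convexity method of Pollard (1991) and Hjort and Pollard (1993), with test points chosen in the manner of Minty (1962). Dyadic blocking of bandwidths is used by Einmahl and Mason (2005) and, at a fixed point, by Dony and Einmahl (2009). Maximal inequalities obtained one parameter at a time appear in Wichura (1969).

Section 2 defines the estimator, Section 3 states the results, and the Appendix proves them.

## 2. Setup and estimator

Let $(Y,X)$ take values in $\mathbb R\times\mathbb R^d$, and fix $x_r\in\mathbb R^d$. For $x$ in a neighborhood $\mathbb B(x_r)$ of $x_r$, let $Y$ given $X=x$ have distribution function $F_Y(\cdot|x)$ and density $f_Y(\cdot|x)$. For $0\le\alpha<1$, put
$$\theta_\alpha(x)=\inf\{y:F_Y(y|x)>\alpha\}.$$

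Fix a degree $k$, and let $A=\{u\in\mathbb Z_+^d:|u|\le k\}$. In multi-index notation, $w(A)=\{w^u\}_{u\in A}$ is the vector of monomials in $w\in\mathbb R^d$. The coordinate vector with index $u$ is $\iota_u$. Given a kernel $K$ and deterministic sequences $\delta_n>0$ and $\alpha_n\in(0,1)$, set
$$W_{in}=(X_i-x_r)/\delta_n,\qquad X_{in}=W_{in}(A),\qquad K_{in}=K(W_{in}).$$
The estimator is any measurable choice of
$$\hat\beta_n\in\arg\min_\beta\sum_{i=1}^nK_{in}\,\rho_{\alpha_n}(Y_i-X_{in}'\beta),\qquad \rho_\alpha(z)=(\alpha-\mathbb I\{z\le0\})z.\tag{2.1}$$
Its target $\beta_n$ has entries $\beta_{n,u}=\delta_n^{|u|}D^u\theta_{\alpha_n}(x_r)/u!$. Derivatives are therefore estimated by
$$\widehat{D^u\theta}_{\alpha_n}(x_r)=u!\,\delta_n^{-|u|}\hat\beta_{n,u}.$$
IOA omit the factor $u!$ here, but their definitions of $X_{in}$ and $\beta_n$ require it.

## 3. Asymptotic properties of the estimator

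### 3.1. Limit theorem

Write $\mathbb C_n=x_r+[-\delta_n,\delta_n]^d$ and $x_n=\{(x-x_r)^u/\delta_n^{|u|}\}_{u\in A}$. Also put
$$\tau_\alpha(x)=\theta_\alpha(x)-\theta_0(x),\qquad \phi(\alpha)=f_Y(\theta_\alpha(x_r)|x_r),\qquad\phi_n=\phi(\alpha_n),\qquad L_n=\log\log n.$$
The first five assumptions are those of IOA, under the same names.

**Assumption D.** *The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$. On $\mathbb B(x_r)$, $X$ has a positive continuous density $f_X$.*

**Assumption K.** *$K$ is a probability density that is continuous on $[-1,1]^d$ and zero elsewhere. The matrix $Q=f_X(x_r)\int K(w)w(A)w(A)'dw$ is positive definite.*

**Assumption C1.** *(i) $\theta_0$ is finite on $\mathbb B(x_r)$. (ii) For large $n$, the derivatives $D^u\theta_{\alpha_n}$, $u\in A$, exist and are continuous on $\mathbb C_n$. (iii) We have $\alpha_n\to0$, $\delta_n\to0$, $n\delta_n^d\to\infty$, and*
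$$\sup_{x\in\mathbb C_n}|\theta_{\alpha_n}(x)-x_n'\beta_n|/\tau_{\alpha_n}(x)\to0.$$

**Assumption F1.** *Let $\alpha\searrow0$. Whenever $0<\eta_\alpha\to0$ and $\sup_{|x-x_r|\le\eta_\alpha}|\Delta_\alpha(x)|/\tau_\alpha(x)\to0$,*
$$\sup_{|x-x_r|\le\eta_\alpha}\left|\frac{f_Y(\theta_\alpha(x)+\Delta_\alpha(x)|x)}{\phi(\alpha)}-1\right|\to0.$$

**Assumption R1.** *We have $n\delta_n^d\phi_n^2/(\alpha_nL_n)\to\infty$ and $\liminf_n n\delta_n^d\alpha_nL_n>0$. Moreover,*
$$\sqrt{\frac{n\delta_n^d\phi_n^2}{\alpha_n}}\sup_{x\in\mathbb C_n}|\theta_{\alpha_n}(x)-x_n'\beta_n|\to0,\qquad \frac{\alpha_nL_n}{n\delta_n^d\phi_n^2}\sup_{x\in\mathbb C_n}\frac1{\tau_{\alpha_n}(x)^2}\to0.$$

We use only the two displayed conditions of Assumption R1.

Call a bounded Borel function $g$ *regular* if it vanishes outside $[-1,1]^d$ and the total variation of $t\mapsto g(tw)$ on $(0,\infty)$ is bounded uniformly in $w$. Indicators of boxes in the cube are regular. So are functions that are Lipschitz on the cube and zero outside it, and products of regular functions. The next assumption is not in IOA, and is needed only for the almost sure rate.

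**Assumption V.** *Either (a) $K$ is regular, or (b) $\{K(\cdot/\delta):\delta>0\}$ is a VC subgraph class.*

Part (a) covers the usual kernels. We include part (b) because IOA's proof asserts a VC property for a class built from the dilations of $K$.

Let $Q_1=f_X(x_r)\int K(w)^2w(A)w(A)'dw$.

**Theorem 1.** *Let Assumptions D, K, C1 and F1 hold.*

**(i) Consistency.** *We have $\hat\beta_n-\beta_n\xrightarrow{p}0$. The convergence is almost sure if $n\delta_n^d/\log\log n\to\infty$, and in particular under Assumption R1.*

**(ii) Convergence rate.** *Under Assumptions R1 and V, for every $u\in A$,*
$$\left|\widehat{D^u\theta}_{\alpha_n}(x_r)-D^u\theta_{\alpha_n}(x_r)\right|=O_{as}\left(\sqrt{\frac{\alpha_n\log\log n}{n\delta_n^{d+2|u|}\phi_n^2}}\right).$$

**(iii) Asymptotic distribution.** *Under Assumption R1,*
$$\sqrt{\frac{n\delta_n^d\phi_n^2}{\alpha_n}}(\hat\beta_n-\beta_n)\xrightarrow{d}N(0,Q^{-1}Q_1Q^{-1}).$$
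*Hence, for every $u\in A$,*
$$\sqrt{\frac{n\delta_n^{d+2|u|}\phi_n^2}{\alpha_n}}\left(\widehat{D^u\theta}_{\alpha_n}(x_r)-D^u\theta_{\alpha_n}(x_r)\right)\xrightarrow{d}N\left(0,(u!)^2\iota_u'Q^{-1}Q_1Q^{-1}\iota_u\right).$$

The sequences $\alpha_n$ and $\delta_n$ need not be monotone or regularly varying. IOA center the last display at $D^u\theta_0(x_r)$. This must be a misprint: for $u=0$, Assumption R1 makes the normalized difference between the two centerings diverge.

### 3.2. The added conditions

Theorem 1 differs from the printed theorem in the growth condition of part (i) and in Assumption V. The following examples show why.

**Proposition 2.** *Let $d=1$, $k=0$ and $x_r=0$. Let $X$ and $Y$ be independent and uniform on $[-1,1]$ and $[0,1]$, respectively.*

*(a) Fix any $c>0$. Take the uniform kernel, $\delta_n=cL_n/n$ and $\alpha_n=L_n^{-1/2}$. Then Assumptions D, K, C1, F1 and V hold and $n\delta_n\alpha_n\to\infty$, but $\limsup_n|\hat\beta_n-\beta_n|>0$ almost surely.*

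*(b) There are sequences $\delta_n,\alpha_n$ and a kernel continuous on $\mathbb R$ such that Assumptions D, K, C1, F1 and R1 hold, but the bound in Theorem 1 (ii) fails with positive probability.*

By part (a), the order $\log\log n$ in Theorem 1 (i) is sharp. Part (b) shows that some condition on the kernel beyond continuity is needed. We do not claim that Assumption V is the weakest one.

## Appendix A. Proofs

We take $x_r=0$ and $n$ large. Sums over $i$ run from $1$ to $n$ unless stated otherwise, and $C$ denotes a generic constant. A *box* is a product of nondegenerate intervals in $[-1,1]$ with rational endpoints. Its volume is $|B|$.

### A.1. Preliminaries

The vector
$$S_n(b)=\sum_iK_{in}X_{in}\big(\mathbb I\{Y_i\le X_{in}'b\}-\alpha_n\big)$$
is a subgradient at $b$ of the convex objective in (2.1). The objective is no larger at $\hat\beta_n$ than at $b$, so
$$(\hat\beta_n-b)'S_n(b)\le0\qquad\text{for every }b.\tag{A.1}$$
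Suppose that $|\hat\beta_n-b|>h>0$, and let $v$ be the unit vector pointing from $b$ to $\hat\beta_n$. Applying (A.1) at $b+hv$ gives $v'S_n(b+hv)\le0$. Subtract $v'S_n(b)$, and note that each indicator moves in the direction of the sign of $X_{in}'v$. We obtain
$$\sum_iK_{in}|X_{in}'v|\,\big|\mathbb I\{Y_i\le X_{in}'(b+hv)\}-\mathbb I\{Y_i\le X_{in}'b\}\big|\le-v'S_n(b).\tag{A.2}$$

Put $U_i=F_Y(Y_i|X_i)$ if $X_i\in\mathbb B(x_r)$, and otherwise let $U_i$ be an independent uniform variable. Then $U_i$ is uniform on $[0,1]$ and independent of $X_i$. For $X_i\in\mathbb B(x_r)$ and $0<a<1$, we have $U_i\le a$ exactly when $Y_i\le\theta_a(X_i)$.

The first lemma translates the assumptions to this scale. For $\ell_n=1$ or $\ell_n=L_n$, write
$$s_n=\sqrt{\alpha_n\ell_n/(n\delta_n^d)},\qquad r_n=s_n/\phi_n.$$

**Lemma 1.** *Let Assumptions C1 and F1 hold.*

*(a) $\tau_a(x)\to0$ as $(a,x)\to(0,x_r)$.*

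*(b) Under Assumption R1, $n\delta_n^d\alpha_n/L_n\to\infty$. Also, for either choice of $\ell_n$,*
$$F_Y(x_n'\beta_n+r_nh|x)=\alpha_n+s_n\{h+o(1)\},\tag{A.3}$$
*uniformly over $x\in\mathbb C_n$ and $h$ in any bounded set.*

*Proof.* For each $\epsilon>0$ there is $\kappa\in(0,1)$ such that
$$\left|\frac{f_Y(y|x)}{\phi(a)}-1\right|\le\epsilon\quad\text{if}\quad 0<a\le\kappa,\ \ |x-x_r|\le\kappa,\ \ |y-\theta_a(x)|\le\kappa\tau_a(x).\tag{A.4}$$
Otherwise, violations along a sequence $a\searrow0$ would define $\eta_a$ and $\Delta_a$ contradicting Assumption F1. Fix the $\kappa$ that belongs to $\epsilon=1/2$.

(a) Let $a\le\kappa$ and $|x-x_r|\le\kappa$. By (A.4), the density is positive near $\theta_b(x)$ for every $b\in(0,\kappa]$. So $F_Y(\cdot|x)$ has no flat piece at these levels, and $b\mapsto\theta_b(x)$ is its inverse. The substitution $b=F_Y(y|x)$ gives
$$\tau_a(x)=\int_0^a\frac{db}{f_Y(\theta_b(x)|x)}\le2\int_0^a\frac{db}{\phi(b)}=2\tau_a(x_r).$$
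The right side tends to zero with $a$, by the definition of $\theta_0$.

(b) Integrating (A.4) to the left of $\theta_{\alpha_n}(x_r)$ gives $\alpha_n\ge\kappa\tau_{\alpha_n}(x_r)\phi_n/2$. With $\ell_n=L_n$, Assumption R1 then yields
$$\sqrt{\frac{L_n}{n\delta_n^d\alpha_n}}=\frac{\phi_nr_n}{\alpha_n}\le\frac{2r_n}{\kappa\tau_{\alpha_n}(x_r)}\to0.$$
For either $\ell_n$, Assumption R1 also gives, uniformly,
$$x_n'\beta_n+r_nh-\theta_{\alpha_n}(x)=r_n\{h+o(1)\}=o(\tau_{\alpha_n}(x)).$$
By (A.4), the density is $\phi_n\{1+o(1)\}$ between $\theta_{\alpha_n}(x)$ and $x_n'\beta_n+r_nh$. Integrating it proves (A.3). ∎

The second lemma supplies all the almost sure bounds. Let
$$G_n(g,a)=\sum_ig(W_{in})\mathbb I\{U_i\le a\},\qquad\text{so that}\qquad EG_n(g,a)=n\delta_n^d\,a\int g(w)f_X(\delta_nw)\,dw.$$

**Lemma 2.** *Let Assumption D hold and $\delta_n\to0$. Let $a_n\in(0,1]$ satisfy $n\delta_n^da_n/L_n\to\infty$. Suppose that $g$ is regular, or that $g(w)=K(w)w^u$ with $K$ satisfying Assumptions K and V. Then*
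$$\sup_{0\le a\le a_n}|G_n(g,a)-EG_n(g,a)|=O_{as}\left(\sqrt{n\delta_n^da_nL_n}\right).$$

*Proof.* Let $\varepsilon_i$ be independent random signs, independent of everything else. We use two standard inequalities in a finite dimensional normed space (Ledoux and Talagrand, 1991, Chapters 2 and 6).

- *Lévy's inequality.* For fixed vectors $v_1,\dots,v_N$ and $t>0$,
$$\Pr\Big\{\max_{m\le N}\Big\|\sum_{i\le m}\varepsilon_iv_i\Big\|>t\Big\}\le2\Pr\Big\{\Big\|\sum_{i\le N}\varepsilon_iv_i\Big\|>t\Big\}.$$
- *Symmetrization.* For independent bounded random vectors $\zeta_1,\dots,\zeta_N$,
$$E\exp\Big(\tfrac12\Big\|\sum_{i\le N}(\zeta_i-E\zeta_i)\Big\|\Big)\le E\exp\Big\|\sum_{i\le N}\varepsilon_i\zeta_i\Big\|.$$

**Step 1: Removing one parameter.** Let $c_1,\dots,c_N$ be real functions on $\{1,\dots,J\}$ with $|c_i(1)|+\sum_{j>1}|c_i(j)-c_i(j-1)|\le1$. We claim that
$$E\exp\max_{j}\Big\|\sum_{i\le N}\varepsilon_ic_i(j)v_i\Big\|\le2E\exp\Big\|\sum_{i\le N}\varepsilon_iv_i\Big\|.\tag{A.5}$$
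Each $c_i$ is a convex combination of the step functions $j\mapsto\pm\mathbb I\{j\ge t\}$, $1\le t\le J+1$. The left side is convex in each $c_i$, so it suffices to treat $c_i(j)=\pm\mathbb I\{j\ge t_i\}$. Absorb the signs into the $\varepsilon_i$, and order the indices by $t_i$. The sums on the left become partial sums, and integrating Lévy's inequality gives (A.5).

**Step 2: One block.** Let $g$ be regular, scaled so that its variation along each ray is at most one. Given $N$ and $\delta,a\in(0,1]$, let $T$ be the supremum of
$$\Big|\sum_{i\le m}\big(g(X_i/\delta')\mathbb I\{U_i\le a'\}-E[g(X_i/\delta')\mathbb I\{U_i\le a'\}]\big)\Big|$$
over $m\le N$, rational $a'\in[0,a]$, and terms $\delta'\le\delta$ of the bandwidth sequence. By monotone convergence, we may treat these ranges as finite when bounding moments of $T$. Put $\xi_i=\mathbb I\{|X_i|_\infty\le\delta,\ U_i\le a\}$, so that $E\xi_i\le C\delta^da$.

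After symmetrization, the $i$th summand is
$$\varepsilon_i\xi_i\cdot\mathbb I\{i\le m\}\cdot g(X_i/\delta')\cdot\mathbb I\{U_i\le a'\}.$$
Given the data, each of the last three factors is a function of its own parameter of the kind allowed in Step 1. For the middle factor, note that $X_i\ne0$ almost surely, so $g(X_i/t)$ vanishes for small $t$.

Apply (A.5) three times, each time regarding the maximum over the remaining parameters as the norm. For $0<\lambda\le1$, this gives
$$Ee^{\lambda T/2}\le8E\exp\Big(\lambda\Big|\sum_{i\le N}\varepsilon_i\xi_i\Big|\Big)\le16\{1+(\cosh\lambda-1)E\xi_1\}^N\le C_0\exp(C_0\lambda^2N\delta^da),\tag{A.6}$$
where $C_0$ does not depend on $N,\delta,a$ or $\lambda$.

**Step 3: All blocks.** Take $(N,\delta,a)=(2^j,2^{-l},2^{-q})$, where $j\ge3$, $l,q\ge0$ and $\mu:=N\delta^da\ge\log j$. For each $j$ there are at most $(j+1)^2$ such pairs $(l,q)$. Markov's inequality and (A.6), with $\lambda=\sqrt{(\log j)/\mu}$, give
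$$\Pr\{T>2(C_0+4)\sqrt{\mu\log j}\}\le C_0j^{-4}.$$
Since $\sum_j(j+1)^2j^{-4}<\infty$, almost surely only finitely many of these events occur.

Now round each of $n,\delta_n,a_n$ up to a power of two. The resulting block has $\log j\sim L_n$ and $n\delta_n^da_n\le\mu\le2^{d+2}n\delta_n^da_n$, so $\mu\ge\log j$ for large $n$. By right continuity in the level, its $T$ bounds the supremum in the lemma. This proves the lemma for regular $g$, and hence under Assumption V (a).

**Step 4: Assumption V (b).** Only (A.6) needs a new justification. Write $g=Kg_0$, where $g_0(w)=w^u\mathbb I\{|w|_\infty\le1\}$ is regular, and scale $g_0$ as in Step 2. Letting the bandwidths in $K$ and $g_0$ vary separately can only increase the supremum. So three applications of (A.5) give
$$Ee^{\lambda T/2}\le8E\exp\Big(\lambda\sup_{\delta'}\Big|\sum_{i\le N}\varepsilon_i\xi_iK(X_i/\delta')\Big|\Big).$$
For a countable, uniformly bounded VC subgraph class and any points $z_1,\dots,z_\nu$, Dudley's bound states that
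$$E\exp\Big(\lambda\sup_f\Big|\sum_{i\le\nu}\varepsilon_if(z_i)\Big|\Big)\le Ce^{C\lambda^2\nu},$$
with $C$ depending only on the class (van der Vaart and Wellner, 1996, Corollary 2.2.5 and Theorem 2.6.7). Apply this given the data, with $\nu=\sum_{i\le N}\xi_i$. Since $Ee^{C\lambda^2\nu}=\{1+(e^{C\lambda^2}-1)E\xi_1\}^N$, the final bound in (A.6) follows. ∎

### A.2. Proof of Theorem 1 (i)

**Step 1: Counts.** Suppose that $n\delta_n^d/L_n\to\infty$. By Lemma 1 (b), this holds under Assumption R1. Lemma 2 with $a_n=1$ shows that, almost surely,
$$\frac{G_n(\mathbb I_B,a)}{n\delta_n^d}\to af_X(x_r)|B|\quad\text{for all boxes }B\text{ and rational }a\in(0,1].\tag{A.7}$$
Fix an outcome for which (A.7) holds and $Y_i>\theta_0(X_i)$ whenever $X_i\in\mathbb B(x_r)$. Approximating $K(w)w(A)$ uniformly by step functions, we get
$$\frac1{n\delta_n^d}\sum_iK_{in}X_{in}\to f_X(x_r)\int K(w)w(A)\,dw.$$

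**Step 2: Comparison with a polynomial below the data.** By Assumption C1 (iii) and Lemma 1 (a),
$$\eta_n:=\sup_{x\in\mathbb C_n}|x_n'\beta_n-\theta_0(x)|\to0.$$
Put $b_n=\beta_n-\eta_n\iota_0$. Then $\theta_0(x)-2\eta_n\le x_n'b_n\le\theta_0(x)$ on $\mathbb C_n$, so $S_n(b_n)=-\alpha_n\sum_iK_{in}X_{in}$.

Suppose that consistency fails at this outcome. Along a subsequence, $|\hat\beta_n-b_n|>h>0$ and the unit vectors $v_n$ from $b_n$ to $\hat\beta_n$ converge to some $v$. Let $p(w)=w(A)'v$.

In (A.2) with $b=b_n$, the left side is nonnegative and the right side is $\alpha_n\sum_iK_{in}X_{in}'v_n$. Step 1 therefore gives $\int Kp\ge0$. Also $\int Kp^2>0$, because $Q$ is positive definite. Hence there are a box $B$ and $c>0$ with $K>c$ and $p>2c$ on $B$.

By Lemma 1 (a), choose a rational $a\in(0,1)$ with $\tau_a\le ch/2$ near $x_r$. For large $n$, every $i$ with $W_{in}\in B$ and $U_i\le a$ satisfies $X_{in}'v_n\ge c$ and
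$$X_{in}'b_n<Y_i\le\theta_0(X_i)+ch/2\le X_{in}'(b_n+hv_n).$$
Each such $i$ contributes at least $c^2$ to the left side of (A.2). Thus $c^2G_n(\mathbb I_B,a)=O(\alpha_nn\delta_n^d)$, which contradicts (A.7).

**Step 3: Convergence in probability.** If only $n\delta_n^d\to\infty$, each of the countably many limits in (A.7) holds in probability, by Chebyshev's inequality. Every subsequence then has a further subsequence along which they all hold almost surely. The argument above applies along that subsequence. ∎

### A.3. Proof of Theorem 1 (ii)

Take $\ell_n=L_n$, so that $n\delta_n^ds_n=\sqrt{n\delta_n^d\alpha_nL_n}$. Lemma 1 (b) gives $s_n=o(\alpha_n)$. We must show that $|\hat\beta_n-\beta_n|=O_{as}(r_n)$.

**Step 1: Counts and score.** For a box $B$ and real $y<z$, put
$$H_n(B,y,z)=\frac{\#\{i\le n:W_{in}\in B,\ \alpha_n+ys_n<U_i\le\alpha_n+zs_n\}}{n\delta_n^ds_n}.$$
Apply Lemma 2 with $a_n=2\alpha_n$. Almost surely, each box $B$ has a finite $\Gamma_B$ such that
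$$\limsup_n\big|H_n(B,y,z)-f_X(x_r)|B|(z-y)\big|\le\Gamma_B\quad\text{for all }y<z.\tag{A.8}$$
Note that $\Gamma_B$ does not depend on $y$ or $z$. Next define
$$Z_n=\frac1{n\delta_n^ds_n}\sum_iK_{in}X_{in}\big(\mathbb I\{U_i\le\alpha_n\}-\alpha_n\big).\tag{A.9}$$
A coordinate of this sum is $G_n(g,\alpha_n)-\alpha_nG_n(g,1)$ with $g(w)=K(w)w^u$, and it has mean zero. Lemma 2, with $a_n=\alpha_n$ and with $a_n=1$, gives $Z_n=O_{as}(1)$. Fix an outcome for which this bound and (A.8) hold.

By (A.3) with $h=0$, for $X_i\in\mathbb C_n$ the indicators $\mathbb I\{Y_i\le X_{in}'\beta_n\}$ and $\mathbb I\{U_i\le\alpha_n\}$ agree unless $\alpha_n-s_n<U_i\le\alpha_n+s_n$. Hence, for some finite $\Gamma$,
$$\frac{|S_n(\beta_n)|}{n\delta_n^ds_n}\le|Z_n|+CH_n([-1,1]^d,-1,1)\le\Gamma.$$

**Step 2: Comparison with the target.** Suppose that $|\hat\beta_n-\beta_n|/r_n\to\infty$ along a subsequence. We may assume that the unit vectors $v_n$ from $\beta_n$ to $\hat\beta_n$ converge to some $v$. Let $p(w)=w(A)'v$. Since $\int Kp^2>0$, there are a box $B$ and $c>0$ such that $K>c$ on $B$, and either $p>2c$ on $B$ or $p<-2c$ on $B$.

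Fix $M>2/c$, and use (A.2) with $b=\beta_n$ and $h=Mr_n$. In the first case, (A.3) shows that, for large $n$ and $W_{in}\in B$,
$$F_Y(X_{in}'\beta_n|X_i)<\alpha_n+s_n,\qquad F_Y(X_{in}'(\beta_n+Mr_nv_n)|X_i)>\alpha_n+(cM-1)s_n.$$
So every observation counted by $H_n(B,1,cM-1)$ lies between the two polynomials, and contributes at least $c^2$ to the left side of (A.2). In the second case, the same holds for $H_n(B,1-cM,-1)$.

In either case, dividing (A.2) by $n\delta_n^ds_n$ and using (A.8) gives
$$c^2\{f_X(x_r)|B|(cM-2)-\Gamma_B\}\le\Gamma.$$
This is false for large $M$. ∎

*Remark.* Bernstein's inequality and the Borel–Cantelli lemma give two variants that need no condition on $K$ beyond Assumption K.

First, (A.7) and strong consistency also hold if $\sum_n\exp(-cn\delta_n^d)<\infty$ for every $c>0$. This is the condition that IOA's proof of part (i) uses.

Second, part (ii) holds without Assumption V if $\log n$ replaces $\log\log n$ in both Assumption R1 and the rate. Indeed, Assumption V served only to bound $Z_n$. With $\ell_n=\log n$, the proof of Lemma 1 (b) gives (A.3) and $n\delta_n^d\alpha_n/\log n\to\infty$. Bernstein's inequality then gives $\Pr\{|Z_n|>M\}\le n^{-2}$ for large $M$ and $n$.

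### A.4. Proof of Theorem 1 (iii)

Take $\ell_n=1$, and define $Z_n$ by (A.9) with this choice. Put $m_n=n\delta_n^d\alpha_n$. Then $m_n\to\infty$ by Lemma 1 (b), and $n\delta_n^ds_n=\sqrt{m_n}$.

The vector $Z_n$ is a sum of independent centered terms bounded by $C/\sqrt{m_n}$. Its covariance is $(1-\alpha_n)\delta_n^{-d}E[K_{in}^2X_{in}X_{in}']\to Q_1$. By the Lindeberg theorem, $Z_n\xrightarrow{d}N(0,Q_1)$. It remains to show that
$$t_n-t_n^*\xrightarrow{p}0,\qquad\text{where}\quad t_n=(\hat\beta_n-\beta_n)/r_n,\quad t_n^*=-Q^{-1}Z_n.$$

**Step 1: The score at a fixed point.** Let $\Psi_n(t)=S_n(\beta_n+r_nt)/\sqrt{m_n}$. Then $\Psi_n(t)-Z_n=m_n^{-1/2}\sum_iK_{in}X_{in}D_i$, where
$$D_i=\mathbb I\{Y_i\le X_{in}'(\beta_n+r_nt)\}-\mathbb I\{Y_i\le\theta_{\alpha_n}(X_i)\}.$$
By (A.3), uniformly over $X_i\in\mathbb C_n$,
$$E[D_i|X_i]=s_n\{X_{in}'t+o(1)\},\qquad E[D_i^2|X_i]=|E[D_i|X_i]|=O(s_n).$$
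So $\Psi_n(t)-Z_n$ has mean tending to $Qt$ and variance $O(m_n^{-1/2})$. For each fixed $t$, therefore,
$$\Psi_n(t)=Q(t-t_n^*)+o_p(1).\tag{A.10}$$

**Step 2: Finitely many test points.** Choose $\gamma>0$ so small that, for every unit vector $v$, any vector within $\gamma$ of $v$ has positive inner product with any vector within $(1+\|Q\|)\gamma$ of $Qv$. This is possible because $Q$ is positive definite.

Fix $\epsilon,R>0$, and let $\mathcal T$ be a finite $\gamma\epsilon$-net of the ball $|t|\le R+\epsilon$. Consider the event that $|t_n^*|\le R$ and that the remainder in (A.10) has norm at most $\gamma\epsilon$ at every $t\in\mathcal T$.

Suppose that on this event $t_n-t_n^*=\varrho v$, with $|v|=1$ and $\varrho>2\epsilon$. Pick $t\in\mathcal T$ within $\gamma\epsilon$ of $t_n^*+\epsilon v$. Then $(t_n-t)/(\varrho-\epsilon)$ is within $\gamma$ of $v$, and $\Psi_n(t)/\epsilon$ is within $(1+\|Q\|)\gamma$ of $Qv$. Thus $(t_n-t)'\Psi_n(t)>0$, which contradicts (A.1). It follows that
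$$\Pr\{|t_n-t_n^*|>2\epsilon\}\le\Pr\{|t_n^*|>R\}+o(1).$$
Since $t_n^*$ is tight, letting $n\to\infty$ and then $R\to\infty$ completes the proof. ∎

### A.5. Proof of Proposition 2

In this model $\theta_\alpha(x)=\alpha$, $\phi(\alpha)=1$, $\beta_n=\alpha_n$ and $U_i=Y_i$. Assumptions D and F1 hold. Assumption C1 holds whenever $\alpha_n,\delta_n\to0$ and $n\delta_n\to\infty$. Assumption R1 holds if, in addition, $n\delta_n\alpha_n/L_n\to\infty$.

**Part (a).** Let $y=\min(1,1/c)/2$ and $n_j=(j!)^2$, so that $L_{n_j}\sim\log j$. Let $E_j$ be the event that some $i\in(n_{j-1},n_j]$ has $|X_i|\le\delta_{n_j}$, and that every such $i$ has $Y_i>y$. These events are independent, and
$$\Pr\{E_j\}=(1-y\delta_{n_j})^{n_j-n_{j-1}}-(1-\delta_{n_j})^{n_j-n_{j-1}}=j^{-cy+o(1)}.$$
As $cy\le1/2$, infinitely many $E_j$ occur almost surely.

The probability that some $i\le n_{j-1}$ has $|X_i|\le\delta_{n_j}$ is at most $cL_{n_j}/j^2$, which is summable. So, infinitely often, the window is nonempty and all its responses exceed $y$. At those times $\hat\beta_n>y$, whereas $\beta_n\to0$.

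**Part (b).** Let $p_n$ be the $n$th prime. Take $\delta_n=1/\log p_n$ and $\alpha_n=L_n^2/(n\delta_n)$, so that Assumptions C1 and R1 hold. With $\ell_n=L_n$, we have $r_n=s_n$ and $n\delta_ns_n=L_n^{3/2}$.

Let $g(w)=\max(1-w^2,0)$. For $h\in C[-1,1]$ and all $n$ beyond a fixed index, define
$$T_nh=L_n^{-3/2}\sum_{i:|W_{in}|\le1}g(W_{in})h(W_{in})\big(\mathbb I\{Y_i\le\alpha_n\}-\alpha_n\big).$$

**Step 1: Some score is unbounded.** We use Banach's continuity principle (Garsia, 1970, Chapter 1). Let $T_n$ be linear maps from a Banach space to random variables, each continuous in probability. If $\sup_n|T_nh|<\infty$ almost surely for every $h$, then
$$\sup_{\|h\|\le1}\Pr\{\sup_n|T_nh|>M\}\to0\quad\text{as }M\to\infty.$$
Suppose that our maps satisfy this hypothesis, and choose $M$ so that these probabilities are at most $1/2$.

Take $h(w)=\cos(\lambda w)$ and let $\lambda\to\infty$. Any finite set of the phases $\lambda W_{in}=\lambda X_i\log p_n$, taken modulo $2\pi$, converges in law jointly with the data to independent uniform phases $\Theta_{in}$ that are independent of the data. To see this, note that a nontrivial character of the phases has the form $\exp(\sqrt{-1}\,\lambda\sum_i\omega_iX_i)$, where some $\omega_i\ne0$ by unique factorization. Its expectation against any bounded function of the data tends to zero, by the Riemann–Lebesgue lemma.

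Let $T_n^*$ be $T_nh$ with $\cos\Theta_{in}$ in place of $h(W_{in})$. Passing to the limit over finite sets of indices gives $\Pr\{\sup_n|T_n^*|>M\}\le1/2$.

Given the data, the $T_n^*$ are independent. By Lemma 2, almost surely,
$$\nu_n:=G_n(\mathbb I_{[-1,1]},\alpha_n)\sim L_n^2,\qquad G_n(g,\alpha_n)\sim\tfrac23L_n^2.$$
With conditional probability $3^{-\nu_n}$, all $\nu_n$ observations in the window with $Y_i\le\alpha_n$ have $\cos\Theta_{in}\ge1/2$. Independently, the other terms have a nonnegative sum with probability at least $1/2$, by symmetry. When both events occur,
$$T_n^*\ge\tfrac12(1-\alpha_n)L_n^{-3/2}G_n(g,\alpha_n),$$
and the right side tends to infinity.

Since $L_n^2=o(\log n)$, we have $\sum_n3^{-\nu_n}=\infty$. The second Borel–Cantelli lemma gives $\sup_nT_n^*=\infty$ almost surely, a contradiction. Hence, for some $h$, $\sup_n|T_nh|=\infty$ with positive probability. Every $h$ is a difference of two positive continuous functions, so we may take $h>0$.

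**Step 2: The rate fails.** Let $K$ be the density proportional to $gh$. It is continuous on $\mathbb R$, and $T_nh$ is a constant multiple of $S_n(\alpha_n)/(n\delta_ns_n)$.

Suppose that, at some outcome, $|\hat\beta_n-\alpha_n|<Ms_n$ for some $M$ and all large $n$. Then (A.1) gives $S_n(\alpha_n-Ms_n)\le0\le S_n(\alpha_n+Ms_n)$. Since $S_n$ is nondecreasing,
$$|T_nh|\le CH_n([-1,1],-M,M).$$
The right side is almost surely bounded by (A.8), which does not involve the kernel. So the rate fails almost surely on the event that $\sup_n|T_nh|=\infty$. ∎
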